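\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbf{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ddt}{\tfrac{d}{dt}}

\begin{document}

\title{A Short Convergence Proof for an RNN-based Algorithm in
Partial-consensus Constrained Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note gives a short proof of the convergence theorem of Xia, Liu, Qiu, Ruan and Cao for interconnected recurrent neural networks (RNNs) that solve nonsmooth convex programs under partial-consensus, inequality and set constraints. First, a slack variable turns the two multiplier equations into instances of the same linear integrator. Then the theorem is read off from one projection inequality, whose three terms are estimated independently of each other. No invariance principle is used, and the multipliers are shown to converge as well. Finally, two examples and two complementary results delimit the hypotheses.
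\end{abstract}

\begin{IEEEkeywords}
Partial consensus, recurrent neural networks (RNNs), nonsmooth convex optimization, slack variable, passivity.
\end{IEEEkeywords}

\section{Introduction}

Continuous-time algorithms are a classical tool of constrained optimization. For instance, \cite{antipin} studies the gradient projection flow, and \cite{lyw} couples several RNNs so that they agree on a minimizer of a sum of private costs. Xia \emph{et al.} \cite{xia} consider decentralized-partial-consensus optimization (DPCO), in which the agents have variables of different dimensions and must agree on only some components. Their main result \cite[Theorem 2]{xia} is that, from any initial point, the states of their network are bounded and the primal state converges to a solution. The costs and constraints need not be smooth or strictly convex.

The proof in \cite{xia} posits a Lyapunov function with four parts. Over its formulas (14)--(25), the derivatives of these parts are split and regrouped until the cross terms cancel, and an invariance principle is then invoked. We know of no other proof of this theorem.

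Several neighboring algorithms have been analyzed. For smooth problems without set constraints, \cite{tang} proves exponential convergence of augmented primal-dual dynamics under strong convexity, and \cite{sppid} views the multipliers as feedback controllers and treats convex costs by LaSalle's principle. In \cite{wen,hatanaka,yamashita}, primal-dual dynamics for smooth problems are decomposed into passive blocks, a viewpoint that we borrow. These results do not cover the projection of a subdifferential, which occurs in \cite{xia}. The resulting difficulty is pointed out in \cite{zeng}, where the algorithm is modified to get around it.

This note keeps the algorithm of \cite{xia} unchanged and makes the following contributions.
\begin{enumerate}
\item The convergence theorem is proved from two elementary lemmas. One contains all that is needed about the costs and the inequality constraints. The other handles both multipliers at once.
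\item Separately from that proof, we show that our constraint qualification is necessary for the conclusion, and that trajectories exist, which \cite{xia} takes for granted.
\end{enumerate}

Section II fixes the notation and recalls standard facts. Section III states the problem and the algorithm, and contains the whole convergence proof. Section IV gives the examples and complements, and Section V concludes.

\section{Preliminaries}

\subsection{Notations}

The Euclidean inner product and norm are $\ip{\cdot}{\cdot}$ and $\|\cdot\|$. Inequalities, maxima and the positive part $(\cdot)_+$ of vectors are taken componentwise. For symmetric matrices, $M\preceq M'$ means that $M'-M$ is positive semi-definite. The Kronecker product is $\otimes$, and $col[\cdot]$ stacks vectors.

\subsection{Partial-consensus matrix}

Let $L_N$ be the Laplacian of a connected undirected graph on $N$ agents, with weights $a_{ij}\ge0$. Agent $i$ holds $x_i\in\R^{n_i}$, and the matrix $S_i$ selects its $n$ shared components. With $x=col[x_1,\dots,x_N]$ and $S=\operatorname{diag}(S_1,\dots,S_N)$, the partial-consensus matrix of \cite{xia} is $K=S^T(L_N\otimes I_n)S$. It is symmetric, and
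\[
\ip{x}{Kx}=\sum_{i<j}a_{ij}\|S_ix_i-S_jx_j\|^2 .
\]
Hence $K\succeq0$, and $Kx=0$ exactly when the shared components of all agents agree.

\subsection{Projection and nonsmooth analysis}

Let $\Omega$ be nonempty, closed and convex. The projection $y=P_\Omega(w)$ is the unique point of $\Omega$ such that
\begin{equation}\label{proj}
\ip{w-y}{u-y}\le0\quad\text{for all }u\in\Omega,
\end{equation}
that is, such that $w-y$ lies in the normal cone $N_\Omega(y)$. If also $\hat y=P_\Omega(\hat w)$, adding two instances of \eqref{proj} gives
\begin{equation}\label{firm}
\ip{(y-w)-(\hat y-\hat w)}{y-\hat y}\le0 .
\end{equation}
For a finite convex function $h$, the relation $\xi\in\partial h(x)$ means that $h(u)\ge h(x)+\ip{\xi}{u-x}$ for all $u$. Such functions are Lipschitz on bounded sets, and $\partial$ is additive on them \cite[Theorems 10.4 and 23.8]{rock}.

\section{Main Results}

Given $f_i:\R^{n_i}\to\R$, $g_i:\R^{n_i}\to\R^{m_i}$ and $\Omega_i\subset\R^{n_i}$, put $F(x)=\sum_if_i(x_i)$, $G(x)=col[g_1(x_1),\dots,g_N(x_N)]$ and $\Omega=\prod_i\Omega_i$. The DPCO problem is
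\begin{equation}\label{prob}
\min F(x)\quad\text{s.t.}\quad Kx=0,\quad G(x)\le0,\quad x\in\Omega .
\end{equation}

Let $\delta$ be the largest eigenvalue of $K$ plus one. For a state $z=(x,\lambda,\mu)$, write
\[
p=(\mu+G(x))_+,\qquad r=p-\mu=\max\{G(x),-\mu\}.
\]
The algorithm of \cite{xia} is
\begin{equation}\label{alg}
\left\{\begin{aligned}
\dot x&=2\delta(y-x),\quad y=P_\Omega\big(x-\xi-K(\lambda+x)\big),\\
\dot\lambda&=Kx,\\
\dot\mu&=\delta r,
\end{aligned}\right.
\end{equation}
where
\begin{equation}\label{sub}
\xi\in\partial F(x)+\sum_jp_j\partial G_j(x)=\partial\big(F+\ip{p}{G}\big)(x).
\end{equation}
A \emph{trajectory} is a locally absolutely continuous curve $z(t)$, $t\ge0$, which satisfies \eqref{alg} and \eqref{sub} for almost every $t$ with some $\xi(t)$. An \emph{equilibrium} is a state at which some $\xi$ in \eqref{sub} gives zero velocity. Relations involving time derivatives are meant almost everywhere.

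\begin{assumption}\label{ass}\quad
\begin{enumerate}
\item (Convexity) Each $\Omega_i$ is nonempty, closed and convex. Each $f_i$ and each component of $g_i$ is convex.
\item (Multipliers) There is a Karush--Kuhn--Tucker (KKT) point, that is, a triple $(\hat x,\hat\lambda,\hat\mu)$ with $\hat x$ feasible for \eqref{prob}, $\hat\mu\ge0$, $\ip{\hat\mu}{G(\hat x)}=0$ and
\begin{equation}\label{kkt}
0\in\partial\big(F+\ip{\hat\mu}{G}\big)(\hat x)+K\hat\lambda+N_\Omega(\hat x).
\end{equation}
\end{enumerate}
\end{assumption}

By the Kuhn--Tucker theorem \cite[Theorems 28.2 and 28.3]{rock}, item 2) holds if \eqref{prob} has a solution and satisfies Slater's condition, namely that some feasible $\bar x\in int(\Omega)$ has $G(\bar x)<0$. Solvability and Slater's condition are the hypotheses of \cite{xia}, where they serve only to obtain item 2). The condition as printed there omits $K\bar x=0$. Section IV shows that this omission has to be corrected, and that item 2) holds in every case in which the conclusion of \cite[Theorem 2]{xia} is true.

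The first lemma treats $r$ as a slack variable. After it, no estimate of $G$ or of the positive part is needed.

\begin{lemma}\label{slack}
If $\xi$ satisfies \eqref{sub} at the state $z$, then
\begin{equation}\label{A}
F(u)+\ip{p}{v}-\ip{\xi}{u}\ \ge\ F(x)+\ip{p}{r}-\ip{\xi}{x}
\end{equation}
for all $u$ and $v\ge G(u)$. Along a locally absolutely continuous curve $z(t)$, with $\xi(t)$ satisfying \eqref{sub},
\begin{equation}\label{B}
\ip{\xi}{\dot x}=\ddt F(x)+\ip{p}{\dot r}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
We have $\ip{p}{v}\ge\ip{p}{G(u)}$ because $p\ge0$, and $\ip{p}{r}=\ip{p}{G(x)}$ because $r_j=G_j(x)$ whenever $p_j>0$. So \eqref{A} follows from the subgradient inequality for \eqref{sub}.

The functions $x$, $r$ and $F(x)$ of time are locally absolutely continuous, hence differentiable at almost every $t$. Since $r(\tau)\ge G(x(\tau))$, inequality \eqref{A} shows that
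\[
\tau\mapsto F(x(\tau))+\ip{p(t)}{r(\tau)}-\ip{\xi(t)}{x(\tau)}
\]
is minimal at $\tau=t$. Its derivative vanishes there, which is \eqref{B}.
\end{IEEEproof}

Both multiplier equations in \eqref{alg} have the form $\dot u=Mv$, with $M=K$ or $M=\delta I$. The second lemma treats them together. For a function $v$ of time, write
\[
\D v=\dot v+2\delta v .
\]

\begin{lemma}\label{integ}
Let $0\preceq M\preceq\delta I$ and
\[
Q_M(u,v)=\delta\|u\|^2+\ip{u}{Mv}+\tfrac12\ip{v}{Mv}.
\]
Then $Q_M(u,v)\ge\frac\delta2\|u\|^2$. If $u,v$ are locally absolutely continuous and $\dot u=Mv$, then
\[
\ip{M(u+v)}{\D v}\ \ge\ \ddt Q_M(u,v)+\|\dot u\|^2 .
\]
\end{lemma}
\begin{IEEEproof}
The lower bound follows from
\[
Q_M=\delta\|u\|^2-\tfrac12\ip{u}{Mu}+\tfrac12\ip{u+v}{M(u+v)}.
\]
Next, $\dot Q_M=2\delta\ip{u}{Mv}+\|Mv\|^2+\ip{M(u+v)}{\dot v}$, so that
\[
\ip{M(u+v)}{\D v}-\dot Q_M=2\delta\ip{v}{Mv}-\|Mv\|^2 .
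\]
This is at least $\|Mv\|^2$, because $M^2\preceq\delta M$.
\end{IEEEproof}

\begin{theorem}\label{equil}
Under Assumption \ref{ass}, Algorithm \eqref{alg} has an equilibrium, and the $x$-component of every equilibrium solves Problem \eqref{prob}.
\end{theorem}
\begin{IEEEproof}
A state is an equilibrium exactly when $Kx=0$, $\max\{G(x),-\mu\}=0$ (so that $p=\mu$), $x\in\Omega$, and $-\xi-K\lambda\in N_\Omega(x)$ for some $\xi$ in \eqref{sub}. These are the KKT conditions. At such a state, \eqref{A} with a feasible $u$ and $v=0$ gives
$F(u)-F(x)\ge\ip{\xi}{u-x}=\ip{\xi+K\lambda}{u-x}\ge0$.
\end{IEEEproof}

The following theorem contains \cite[Theorem 2]{xia}. It requires neither $x(0)\in\Omega$ nor $\mu(0)\ge0$.

\begin{theorem}\label{main}
Under Assumption \ref{ass}, every trajectory of Algorithm \eqref{alg}, from any initial point, has the following properties:
\begin{enumerate}
\item $x$, $\lambda$ and $\mu$ are bounded;
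\item $(x,\lambda,\mu)$ converges to an equilibrium. In particular, $x$ converges to a solution of Problem \eqref{prob}.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Let $\hat z$ be any equilibrium, with subgradient $\hat\xi$. A tilde denotes the deviation from it, as in $\tilde x=x-\hat x$. Apply \eqref{firm} to the projections in \eqref{alg} at $z$ and at $\hat z$. Since $\hat y=\hat x$ and $2\delta(y-\hat x)=\D\tilde x$, we get
\begin{equation}\label{key}
\ip{y-x}{\D\tilde x}+\ip{K(\tilde\lambda+\tilde x)}{\D\tilde x}+\ip{\tilde\xi}{\D\tilde x}\le0 .
\end{equation}
We bound each term below by the derivative of a nonnegative function plus a square.

As $y-x=\dot x/(2\delta)$, the first term equals
\begin{equation}\label{t1}
\ddt\tfrac12\|\tilde x\|^2+\tfrac1{2\delta}\|\dot x\|^2 .
\end{equation}
As $\dot\lambda=K\tilde x$, Lemma \ref{integ} shows that the second term is at least
\begin{equation}\label{t2}
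\ddt Q_K(\tilde\lambda,\tilde x)+\|\dot\lambda\|^2 .
\end{equation}
For the third term, put $B=F(x)-F(\hat x)+\ip{\hat\mu}{r}-\ip{\hat\xi}{\tilde x}$. Then $B\ge0$, by \eqref{A} at $\hat z$ with $(u,v)=(x,r)$. Since $p-\hat\mu=\tilde\mu+r$, inequality \eqref{A} at $z$ with $(u,v)=(\hat x,0)$ and identity \eqref{B} read
\[
\ip{\tilde\xi}{\tilde x}\ge B+\ip{\tilde\mu+r}{r},\qquad
\ip{\tilde\xi}{\dot x}=\dot B+\ip{\tilde\mu+r}{\dot r}.
\]
So the third term is at least $\dot B+\ip{\tilde\mu+r}{\D r}$. By Lemma \ref{integ} with $M=\delta I$, this is at least
\begin{equation}\label{t3}
\ddt\big(B+\tfrac1\delta Q_{\delta I}(\tilde\mu,r)\big)+\tfrac1\delta\|\dot\mu\|^2 .
\end{equation}

Let $V_{\hat z}$ be the sum of the three functions differentiated in \eqref{t1}--\eqref{t3}. It is a locally Lipschitz function of $z$ alone, and it vanishes at $\hat z$. Since $\delta\ge1$, Lemma \ref{integ} and \eqref{key} give
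\begin{equation}\label{V}
V_{\hat z}\ge\tfrac12\|z-\hat z\|^2,\qquad
\dot V_{\hat z}\le-\tfrac1{2\delta}\|\dot z\|^2 .
\end{equation}
This proves 1), and also that $\int_0^\infty\|\dot z\|^2dt<\infty$.

We can therefore choose times $t_k\to\infty$ at which \eqref{alg} and \eqref{sub} hold and $\dot z(t_k)\to0$. The vectors $\xi(t_k)$ are bounded, because $z$ is bounded and $F,G$ are Lipschitz on bounded sets. Along a subsequence, $z(t_k)\to z^*$ and $\xi(t_k)$ converges. Passing to the limit in \eqref{alg} and in the subgradient inequality for \eqref{sub} shows that $z^*$ is an equilibrium. Now take $\hat z=z^*$ in \eqref{V}. For $t\ge t_k$,
\[
\tfrac12\|z(t)-z^*\|^2\le V_{z^*}(z(t_k)),
\]
and the right side tends to $0$ as $k\to\infty$. Hence $z(t)\to z^*$, and Theorem \ref{equil} completes the proof of 2).
\end{IEEEproof}

\begin{remark}
Up to misprints there, $V_{\hat z}$ is the function $V_2+V_3+V_4$ of \cite{xia}. What is new is the route to \eqref{V}: the function comes out of \eqref{key} instead of being guessed, nothing has to cancel between the three terms, and one lemma serves both multipliers. The individual devices are classical. Slack variables underlie the augmented Lagrangian of \cite{rock73}, and the proof of \eqref{B} is the argument of \cite[Lemme 3.3]{brezis}. Lemma \ref{integ} is a passivity statement in the spirit of \cite{wen,hatanaka,yamashita}, with $\D$ acting as a Popov multiplier \cite[Section 7.1]{khalil}. Centering the Lyapunov function at a cluster point is standard, see for example \cite{cherukuri}.
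\end{remark}

\section{Examples and Complements}

Nothing in this section is used in the proof of Theorem \ref{main}.

\subsection{The constraint qualification}

The first example shows that the Slater point must satisfy the consensus constraint.

\begin{example}
Take two adjacent agents with $x_i=(a_i,b_i)$, $\Omega_i=\R^2$ and both components shared. Let $f_i=b_i$, $g_1=b_1^2-a_1$ and $g_2=b_2^2+a_2$. The only feasible point, hence the solution, is $x=0$. Moreover $G<0$ at $x_1=(1,0)$, $x_2=(-1,0)$. In \eqref{alg},
\[
\ddt(b_1+b_2)=-4\delta(1+p_1b_1+p_2b_2).
\]
If $z$ were bounded and $x\to0$, this derivative would tend to $-4\delta$, a contradiction.
\end{example}

In fact, our qualification cannot be weakened at all.

\begin{proposition}
Assume item 1) of Assumption \ref{ass}. If some trajectory is bounded and $x(t)$ tends to a solution $\hat x$ of \eqref{prob}, then item 2) holds.
\end{proposition}
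\begin{IEEEproof}
Fix $u\in\Omega$ and put
$\varphi=F(u)+\ip{p}{G(u)}+\ip{\lambda+x}{Ku}$. By \eqref{proj},
\[
\ip{\xi+K(\lambda+x)}{u-y}\ge\ip{y-x}{y-u}\ge\ip{y-x}{x-u}.
\]
Together with \eqref{A} for $v=G(u)$, this gives
\begin{align*}
\varphi-F(x)\ge{}&\ip{p}{r}+\ip{\xi}{y-x}\\
&+\ip{K(\lambda+x)}{y}+\ip{y-x}{x-u}.
\end{align*}
Multiplying by $2\delta$ and using \eqref{B},
\begin{align*}
2\delta(\varphi-F(x))\ge{}&\ddt\big(F(x)+\tfrac12\|x-u\|^2\big)\\
&+\ip{\mu+r}{\D r}+\ip{K(\lambda+x)}{\D x}.
\end{align*}
By Lemma \ref{integ}, the right side is at least the derivative of a bounded, locally absolutely continuous function. Choose $T_k\to\infty$ such that the means of $\lambda+x$ and $p$ over $[0,T_k]$ converge, say to $\hat\lambda$ and $\hat\mu\ge0$. Averaging yields
\[
F(u)+\ip{\hat\mu}{G(u)}+\ip{\hat\lambda}{Ku}\ge F(\hat x)\quad\text{for all }u\in\Omega .
\]
The choice $u=\hat x$ gives $\ip{\hat\mu}{G(\hat x)}=0$. So $\hat x$ minimizes the left side over $\Omega$, which is equivalent to \eqref{kkt} \cite[Theorem 27.4]{rock}.
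\end{IEEEproof}

\subsection{Existence of trajectories}

The usual existence theorem and invariance principle for differential inclusions require convex sets of velocities; compare \cite[Lemma 2.1 and Assumption 4.1]{zeng}. Algorithm \eqref{alg} need not have this property.

\begin{example}
Take one agent, so that $K=0$ and $\delta=1$. Let $\Omega=[-1,1]^2$, $G\equiv-1$ and $F(a,b)=\max\{2a+3b,-3a-2b\}$. At $z=0$ we have $\dot\lambda=0$ and $\dot\mu=0$, and the subgradients $(2,3)$ and $(-3,-2)$ give $\dot x=(-2,-2)$ and $\dot x=(2,2)$. Since $F(1,-1)<F(0,0)$, Theorem \ref{equil} shows that their midpoint $0$ is not an admissible velocity. Convexifying the velocities would thus create a rest point that is not optimal.
\end{example}

Trajectories nevertheless exist. The proof uses the identification of weak limits through a chain rule, a method familiar from doubly nonlinear evolution equations \cite{colli}.

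\begin{proposition}
Under Assumption \ref{ass}, a trajectory defined for all $t\ge0$ starts from every initial point.
\end{proposition}
\begin{IEEEproof}
Mollify $F,G$ to obtain smooth convex $F^k,G^k$ that converge locally uniformly, with gradients bounded on bounded sets uniformly in $k$. For these data, \eqref{alg} is a locally Lipschitz differential equation. Its solutions $z^k$ from $z(0)$ are equi-Lipschitz on an interval $[0,T]$, where $T>0$ depends only on a bound for $\|z(0)\|$. Along a subsequence, $z^k\to z$ and $p^k\to p$ uniformly, while $\dot z^k\to\dot z$ and $\xi^k\to\xi$ weakly in $L^2$.

The equations for $\lambda$ and $\mu$ pass to the limit. So does \eqref{sub}, since the subgradient inequality is affine in $\xi^k$ and need only be tested at a countable dense set of points. By \eqref{B},
\[
\ip{\xi}{\dot x}=\ddt\big(F(x)+\tfrac12\|p\|^2\big)-\delta\ip{p}{r},
\]
and likewise for each $k$. Hence $\int_0^T\ip{\xi^k}{\dot x^k}\to\int_0^T\ip{\xi}{\dot x}$.

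Put $w=x-\xi-K(\lambda+x)$ and $y=x+\dot x/(2\delta)$, and define $w^k,y^k$ in the same way. Then $\int_0^T\ip{w^k}{y^k}\to\int_0^T\ip{w}{y}$, because every product other than $\ip{\xi^k}{\dot x^k}$ has a uniformly convergent factor. Let $v=P_\Omega(w)$. As $y^k=P_\Omega(w^k)$, we have $\ip{w^k-y^k}{v-y^k}\le0$, and weak lower semicontinuity of the norm gives $\int_0^T\ip{w-y}{v-y}\le0$. The weak limit $y$ takes values in the closed convex set $\Omega$, so also $\ip{w-v}{y-v}\le0$. Adding the two gives $\int_0^T\|v-y\|^2\le0$. Thus $y=P_\Omega(w)$, and $z$ solves \eqref{alg} on $[0,T]$.

Finally, the derivation of \eqref{V} is valid on any interval, and it confines the solution to a fixed ball. The construction can therefore be repeated indefinitely with a fixed $T$.
\end{IEEEproof}

\section{Conclusions}

The convergence theorem of \cite{xia} has been derived from a single projection inequality, with the help of a slack variable and one lemma on linear integrators. The argument gives convergence of the whole state under the weakest possible constraint qualification. It uses nothing about $K$ beyond symmetry and $0\preceq K\preceq\delta I$, so it also applies to other linear agreement constraints between the agents.

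\end{document}
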